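# Report: Optimal Evaluation Complexity of Finite and Multi-Precision Minimization with Large Relative Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many evaluations are needed to return an approximate critical point of a smooth nonconvex function when gradients have relative error $\kappa<1$ and function values have absolute error $\omega>0$. The bounds are worst-case over the dimension and over all admissible errors, and the problem constants are known to the algorithm. As $\kappa\to1$, the error on the function values can multiply the cost by a factor of order $1/(1-\kappa)$. Randomization reduces this factor at best to the inverse of the failure probability. For deterministic algorithms, we also determine the trade-off between low precision evaluations and exact ones.

## 1 Problem Statement and Background

Let $f:\mathbb R^n\to\mathbb R$ and $\epsilon>0$. The task is to return an *$\epsilon$-critical point*, that is, a point $x$ with $\|\nabla f(x)\|\le\epsilon$. We work under two assumptions.

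**AS. 1.** *The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**AS. 2.** *An evaluation at $x$ returns $\hat f(x)$ and $g(x)$ such that*

$$|f(x)-\hat f(x)|\le\omega,\qquad \|\nabla f(x)-g(x)\|\le\kappa\|g(x)\|,\tag{1}$$

*with $\kappa\in[0,1)$ and $\omega\in[0,\infty]$.*

Any measurable pair $(\hat f,g)$ satisfying (1) is called an *oracle*. The problem depends on three dimensionless numbers,

$$K=\frac{L\Delta}{\epsilon^2},\qquad \nu=\frac{L\omega}{\epsilon^2},\qquad \delta=1-\kappa^2 .$$

Monnet and Rahbarnia [1], and later Monnet and Orban [2], analyze quadratic regularization under (1), with error bounds that may depend on $x$. Their parameters satisfy $2\eta_0+\kappa_\mu<1$, where $\kappa_\mu$ caps the gradient error and $\eta_0$ scales the admissible error on $f$. A rougher gradient therefore calls for more accurate function values.

With exactly computed steps, their analysis gives $O(K/\delta^2)$ evaluations provided that $\nu$ is at most of order $\delta^2$. (We use the margin $1-\eta_2-2\eta_0-\kappa_\mu$ from the proof of [1, Lemma 6]. The statement of that lemma displays a larger one.) For larger $\nu$, the method may halt without an answer or switch to a higher precision. The report [1] leaves open the case of large, nearly equal function values, in which $\nu$ is large.

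We determine how much of this coupling between the two errors is unavoidable.

**One precision level.** An algorithm knows $n,L,\Delta,\epsilon,\kappa,\omega$. It may be randomized, and it may evaluate and return arbitrary points. Let $N^*(p)$ be the least $N$ such that, in every dimension, some algorithm uses at most $N$ evaluations and fails with probability at most $p$, for every $f$ and every oracle. Theorem 1 states that, for $\omega>0$, $p\in[0,1/4]$ and $K$ above an absolute constant,

$$N^*(p)\asymp\frac K\delta\,H,\qquad H=\min\Big\{\max\Big\{1,\frac{\nu^2}{\delta}\Big\},\ \frac1\delta,\ \frac1p\Big\}.\tag{2}$$

Here $\asymp$ hides absolute constants only. Table 1 shows the case $p=0$.

Table 1: Evaluations needed for a guaranteed answer.

| error on $f$ | $0<\nu\le\sqrt\delta$ | $\sqrt\delta\le\nu\le1$ | $\nu\ge1$ |
|---|---|---|---|
| order of $N^*(0)$ | $\dfrac{L\Delta}{\delta\epsilon^2}$ | $\dfrac{L^3\Delta\,\omega^2}{\delta^2\epsilon^6}$ | $\dfrac{L\Delta}{\delta^2\epsilon^2}$ |

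When $L$ is known, the cost in [1] can thus be lowered from $K/\delta^2$ to $K/\delta$ while the admissible $\nu$ is raised from $\delta^2$ to $\sqrt\delta$. Neither can be improved further. For $\nu\ge1$ and $\delta\le p\le1/4$, the cost is proportional to $1/p$, so confidence cannot be boosted at a logarithmic price.

**Two precision levels.** Suppose that $k$ exact evaluations of $(f,\nabla f)$ are also allowed. Let $N_k^*$ be the number of evaluations of type (1) that a deterministic algorithm then needs. Theorem 2 states that, for $k+1\le cK$ with $c$ an absolute constant,

$$N_k^*\asymp\frac K\delta\,H_k,\qquad H_k=\min\Big\{\max\Big\{1,\frac{\bar\nu^2}{4^k\delta}\Big\},\ \frac1\delta\Big\},\qquad\bar\nu=\min\{\nu,K\}.\tag{3}$$

The first $\log_2\bar\nu$ exact evaluations leave $H_k$ unchanged. Each further one divides it by four, until $k$ reaches $\log_2(\bar\nu/\sqrt\delta)$. The cost then stays at order $K/\delta$ until $k$ is of order $K$, the budget with which exact gradient descent solves the problem alone.

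**Earlier work.** The gradient condition in (1) goes back to Carter [3]. Bounds of order $\epsilon^{-2}$ with function errors of order $\epsilon^2$ are proved in [4, 5], and with persistent function errors but exact gradients in [6]. The order $K$ is optimal for exact evaluations [7]. If $\kappa$ stays away from 1, then (2) and (3) reduce to that order.

Small $\delta$ is the usual regime for compressed gradients (see Lemma 1). There, $O(K/\delta)$ steps make the *average* squared gradient norm at most $\epsilon^2$ [8]. A lower bound with the factor $1/\delta$ is known for zero-respecting methods and random compressors [9]. Our contribution is the factors $H$ and $H_k$, which measure the cost of knowing *which* point to return.

Returning a random iterate is an idea of Ghadimi and Lan [10], who also boost the confidence by a validation phase when gradients are unbiased. Chewi, Bubeck and Salim [11] hide features of $f$ from a gradient oracle and locate them by bisection on function values, in dimension one with exact evaluations. Our constructions borrow the soft projection of [7] and a smoothed indicator similar to that of [12].

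## 2 Inexact Computations

Replacing $f(x)$ by $\alpha f(\beta x)$, and rescaling $\epsilon$ and the oracle accordingly, leaves $K$, $\nu$ and $\kappa$ unchanged. We may therefore fix $L$ and $\epsilon$ freely. In Sections 2.2, 2.3, 3 and 5 we take $L=\epsilon=1$, so that $\Delta=K$ and $\omega=\nu$.

### 2.1 The Gradient Error

Define

$$Q(u,g)=2u^Tg-\|u\|^2-\delta\|g\|^2 .$$

This form is additive over orthogonal blocks of coordinates.

**Lemma 1.** *The conditions $\|u-g\|\le\kappa\|g\|$, $\ Q(u,g)\ge0$ and $\|u-\delta g\|\le\kappa\|u\|$ are equivalent.*

*Proof.* Expanding the squares gives $\kappa^2\|g\|^2-\|u-g\|^2=Q(u,g)$ and $\kappa^2\|u\|^2-\|u-\delta g\|^2=\delta Q(u,g)$. □

Our results thus also hold when the error is measured relative to the true gradient, as it is for contractive compressors.

### 2.2 Actual Step and Decrease

Both algorithms below take the quadratic regularization step with a constant parameter. With $x_0=0$ and $g_j=g(x_j)$,

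$$x_{j+1}=x_j+s_j+e_j,\qquad s_j=-\frac{g_j}{\sigma},\qquad\sigma=\frac6\delta,\tag{4}$$

where $e_j$ is the rounding error of the update.

**AS. 3.** *The error $e_j$ is determined by $x_j$ and $g_j$, and $\|e_j\|\le\frac{\sqrt\delta}3\|s_j\|$. The scalars in the termination tests are computed exactly.*

The definitions of $N^*(p)$ and $N_k^*$ allow exact arithmetic, for which AS.3 is trivial. With unit roundoff $u$ and no underflow or overflow, the bound on $e_j$ holds when $u\|x_j\|/\|s_j\|+3u\le\sqrt\delta/3$. For comparison, Step 2 of [1] requires $u\|x_j\|/\|s_j\|<1-\kappa$.

**Lemma 2.** *For all $j$,*

$$f(x_j)-f(x_{j+1})\ge\frac\delta{18}\|\nabla f(x_j)\|^2+\|s_j\|^2 .$$

*Proof.* Let $G=\|\nabla f(x_j)\|$. By Lemma 1,

$$\nabla f(x_j)^Ts_j\le-\frac\delta{12}\big(G^2+\delta\|g_j\|^2\big)=-\frac\delta{12}G^2-3\|s_j\|^2 .$$

By AS.3,

$$\nabla f(x_j)^Te_j\le\frac{\sqrt\delta}3G\|s_j\|\le\frac\delta{36}G^2+\|s_j\|^2,\qquad \frac12\|s_j+e_j\|^2\le\|s_j\|^2 .$$

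By AS.1, $f(x_{j+1})-f(x_j)$ is at most the sum of the three left-hand sides. □

### 2.3 Confined Windows

A *window* of length $m$ is a sequence $x_j,\dots,x_{j+m}$. Its *decrease* is $f(x_j)-f(x_{j+m})$. It is *confined* if all its points lie within distance $1/2$ of $x_j$. An algorithm can check confinement without evaluating $f$.

**Lemma 3.** *Consider a window of length $m$ with decrease $D$.*

*(a) If it is confined and $D\le\delta m/72$, then its first point is 1-critical.*

*(b) If it is not confined, then $D>1/(8m)$.*

*Proof.* (a) By Lemma 2, some point of the window has gradient norm at most $1/2$. That point is within distance $1/2$ of the first one, and $L=1$.

(b) One has $\frac43\sum\|s_i\|>\frac12$, where the sum runs over the $m$ steps. Lemma 2 and the Cauchy–Schwarz inequality give $D\ge\sum\|s_i\|^2>9/(64m)$. □

### 2.4 Exact Evaluations

The only external result used in the proofs is the following.

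**Lemma 4** ([7, Theorem 2], Lipschitz gradient case). *There is an absolute constant $c_0>0$ such that, for all $L,\Delta,a>0$, there is a dimension $n_z$ with the following property. For every randomized method that evaluates values and gradients exactly, some $F:\mathbb R^{n_z}\to\mathbb R$ satisfying AS.1 has, with probability at least $1/2$, gradient norm greater than $a$ at each of the first $\lfloor c_0L\Delta/a^2\rfloor$ evaluated points.*

For a deterministic method, this event is certain.

## 3 Finite Precision Algorithm

Algorithm 1 runs (4) with three termination tests. Step 1 is the test of [1]. Step 2 detects stagnation over a window, whose length grows with the error on $f$. Step 3 is the random stop of [10], and is the only one that uses $\Delta$.

---

**Algorithm 1** Quadratic regularization with a window test

**Step 0: Initialization:** Set $j=0$ and $m=\lceil\max\{5/\sqrt\delta,\ 576\,\nu/\delta\}\rceil$. If $p>0$, draw $j^*$ uniformly from $\{0,\dots,\lceil18K/(\delta p)\rceil-1\}$. Otherwise set $j^*=\infty$.

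**Step 1: Check the gradient:** Evaluate $\hat f(x_j)$ and $g_j$. If $(1+\kappa)\|g_j\|\le1$, return $x_j$.

**Step 2: Check the last window** (skipped if $\nu=\infty$)**:** Return $x_{j-m}$ if $j$ is a positive multiple of $m$, the window $x_{j-m},\dots,x_j$ is confined, and

$$\hat f(x_{j-m})-\hat f(x_j)+2\nu\le\delta m/72.\tag{5}$$

**Step 3: Random stop:** If $j=j^*$, return $x_j$.

**Step 4: Step calculation:** Compute $x_{j+1}$ by (4), increase $j$ by one and go to Step 1.

---

**Lemma 5.** *Let $K\ge1$. Under AS.1–AS.3, Algorithm 1 uses $O(KH/\delta)$ evaluations and fails with probability at most $p$.*

*Proof.* A point returned at Step 1 is 1-critical by (1). A point returned at Step 2 is 1-critical by Lemma 3(a). The infinite sequence (4) does not depend on $j^*$, and by Lemma 2 at most $18K/\delta$ of its terms are not 1-critical. Hence Step 3 errs with probability at most $p$.

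Each test bounds the number of steps.

- If Step 1 does not stop, then $\|s_j\|>\delta/12$. By Lemma 2, this happens at most $144K/\delta^2$ times.
- A window that violates (5) has decrease greater than $\delta m/72-4\nu\ge\delta m/144>1/(8m)$. With Lemma 3(b), at most $8Km$ windows are rejected. There are thus at most $m(8Km+1)=O(K\max\{1/\delta,\nu^2/\delta^2\})$ steps.
- Step 3 allows at most $18K/(\delta p)$ steps.

The smallest of the three bounds is $O(KH/\delta)$. □

## 4 Proof of optimality

The idea is to let the computed gradient carry a constant spurious component along one coordinate $t$. Wherever $f$ has a slight true slope along $t$, this component creates enough slack in (1) to conceal a large gradient in another direction. We place such zones periodically, with an unknown phase. The slope is too slight to show in $\hat f$, and it is undone by a weaker reverse slope between the zones.

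In Lemmas 6 and 7, we assume $\delta\le1/2$, $\omega>0$ and $K\ge48$. We normalize $\epsilon=1$ and $L=8$, so that $\Delta=K/8$ and $\omega=\nu/8$. Set

$$\gamma=\frac{300}{\sqrt{\delta H}}\ge300,\qquad a^2=4\cdot10^5\,\frac\delta H,\qquad\tau=\frac14\min\{1,\omega,\delta\gamma\}.$$

We define a $P$-periodic function $b$. If $H<18$, let $P=1$ and $b\equiv2$. If $H\ge18$, let $P=H/2\ge9$ and

$$b(t)=\begin{cases}2,&|t|\le1,\\ 1+\cos(|t|-1),&1\le|t|\le1+\pi,\\ 0,&1+\pi\le|t|\le P/2.\end{cases}$$

Let $\beta$ be the mean of $b^2$, and let $S(t)=\int_0^t(b^2-\beta)$. In the first case $\beta=4$ and $S\equiv0$. In the second, the integral of $b^2$ over a period is $8+3\pi<18$, and $\delta H\le\nu^2$ by (2). In both cases $|b'|\le1$, $b'$ is 1-Lipschitz, and

$$\beta\le\min\{4,\,72/H\},\qquad\sup S-\inf S\le18,\qquad|S|/\gamma\le\omega/2.\tag{6}$$

Write $x=(t,w,z)\in\mathbb R\times\mathbb R^{n_w}\times\mathbb R^{n_z}$. Let $F$ satisfy AS.1 with constants $(8,\Delta/2)$. For $\theta\in[0,P)$ and a unit vector $v\in\mathbb R^{n_w}$, define

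$$f_{\theta,v}(x)=F(z)+\frac12\|w\|^2+\frac{S(t-\theta)}\gamma+b(t-\theta)\,q(w),\qquad q(w)=\frac{v^Tw}{\sqrt{1+\|w\|^2}} .$$

**Lemma 6.** *The function $f_{\theta,v}$ satisfies AS.1. If $b(t-\theta)=2$ and $|q(w)|\le\tau$, then $\|\nabla f_{\theta,v}(x)\|>1$.*

*Proof.* Let $\zeta=\sqrt{1+\|w\|^2}$. One has

$$\nabla q=\frac1\zeta\Big(I-\frac{ww^T}{\zeta^2}\Big)v,\qquad\nabla^2q=-\frac{vw^T+wv^T+(v^Tw)I}{\zeta^3}+\frac{3(v^Tw)ww^T}{\zeta^5}.$$

Hence $|q|\le1$, $\|\nabla q\|\le1$ and $\|\nabla^2q\|\le6\|w\|/\zeta^3\le3$. The $tt$, $ww$ and $tw$ blocks of the Hessian of $f_{\theta,v}$, defined piecewise, have norms at most 2, 7 and 1. The variable $z$ is separate, so the gradient is 8-Lipschitz. The initial gap is at most $\Delta/2+18/\gamma+2\le\Delta$.

For the second claim, note that $w^T\nabla q=q/\zeta^2$ and $\|\nabla q\|\ge v^T\nabla q=(1-q^2)/\zeta$. Since $\tau\le1/4$,

$$\|w+2\nabla q\|^2\ge\zeta^2-1-4\tau+\frac{4(1-\tau^2)^2}{\zeta^2}\ge4(1-\tau^2)-1-4\tau>1 .$$

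The left-hand side is $\|\nabla_wf_{\theta,v}\|^2$. □

The following *reference answer* depends on neither $\theta$ nor $v$:

$$\hat f(x)=F(z)+\tfrac12\|w\|^2,\qquad g(x)=\big(\gamma,\ w,\ \nabla F(z)/\delta\big).\tag{7}$$

**Lemma 7.** *For every $\theta$, the answer (7) satisfies (1) for $f_{\theta,v}$ at all points of*

$$X_v=\{x:\ \|\nabla F(z)\|>a,\ |q(w)|\le\tau\}.$$

*Proof.* By (6), the error on the value is at most $\omega/2+2\tau\le\omega$. For the gradient, we split $Q(\nabla f_{\theta,v},g)=Q_z+Q_w+Q_t$ and omit the argument $t-\theta$. First,

$$Q_z=\Big(\frac1\delta-1\Big)\|\nabla F\|^2\ge\frac{a^2}{2\delta},\qquad Q_w=(1-\delta)\|w\|^2-b^2\|\nabla q\|^2\ge-b^2 .$$

Next, let $\xi=\partial_tf_{\theta,v}=(b^2-\beta)/\gamma+b'q$. Since $(b^2-\beta)^2\le4(b^2+\beta)$ and $\gamma^2\ge8$, one has $\xi^2\le b^2+\beta+2\tau^2$. Using $\tau\le\delta\gamma/4$,

$$Q_t=2\gamma\xi-\xi^2-\delta\gamma^2\ge b^2-3\beta-2\gamma\tau-2\tau^2-\delta\gamma^2\ge b^2-3\beta-2\delta\gamma^2 .$$

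The sum of the three terms is at least

$$\frac{a^2}{2\delta}-3\beta-2\delta\gamma^2\ge\frac{200000-216-180000}H>0,$$

and Lemma 1 applies. □

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $\kappa\in[0,1)$, $\omega\in(0,\infty]$, $p\in[0,1/4]$ and $K\ge C$,*

$$c\,\frac K\delta H\le N^*(p)\le C\,\frac K\delta H,$$

*with $H$ given by (2). For $p=0$, the upper bound is attained by a deterministic algorithm.*

*Proof.* The upper bound is Lemma 5. If $\delta>1/2$, then $H/\delta<4$. The lower bound then follows from Lemma 4 with $a=\epsilon$ and the exact oracle, counting the output as one more evaluation.

Let $\delta\le1/2$. Set $T=\lfloor c_0K/(2a^2)\rfloor$, which is positive and of order $KH/\delta$ when $C$ is large enough. Take $n_w=\lceil6T/\tau^2\rceil$, and take $n_z$ from Lemma 4 for the constants $(8,\Delta/2,a)$. Consider an algorithm that makes at most $T-1$ evaluations.

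Its *reference run* is the run in which it always receives (7). The *points* of this run are the evaluated points and the output. The reference run can be simulated with exact evaluations of $F$. By Lemma 4, we can fix $F$ so that, with probability at least $1/2$, all its points satisfy $\|\nabla F(z)\|>a$.

Now draw $v$ uniformly on the sphere and $\theta$ uniformly in $[0,P)$, independently of each other and of the run. For fixed $w$, one has $\mathbb E\,q(w)^2\le1/n_w$. By Chebyshev's inequality and a union bound, the probability that some point of the run has $|q(w)|>\tau$ is at most $T/(n_w\tau^2)\le1/6$. The event $E$ that all the points lie in $X_v$ thus has probability at least $1/3$. Neither $E$ nor the output depends on $\theta$.

Equip $f_{\theta,v}$ with the oracle that returns (7) on $X_v$ and exact answers elsewhere. By Lemma 7, it satisfies (1). On $E$, the run with this oracle coincides with the reference run. By Lemma 6, it fails if $b(t-\theta)=2$ at the output.

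Given the run and $v$, this last event has probability 1 if $H<18$, and $2/P=4/H$ otherwise. The average failure probability is therefore at least $1/3>p$ in the first case, and at least $4/(3H)>p$ in the second. Some fixed pair $(\theta,v)$ then has failure probability greater than $p$. Hence $N^*(p)\ge T$. □

Algorithm 1 uses $L$, whereas the algorithm of [1] does not. A deterministic method cannot improve on $K/\delta^2$ without such information.

**Proposition 1.** *Consider a deterministic algorithm whose output, whenever it terminates, is $\epsilon$-critical for every function that is bounded below and has a Lipschitz gradient, and for every oracle with $\omega=0$. For all $L,\Delta$, it makes at least $\lfloor c_0K/(1-\kappa)^2\rfloor$ evaluations on some instance satisfying AS.1 and AS.2 with $\omega=0$.*

*Proof.* Use the oracle $\hat f=F$, $g=\nabla F/(1-\kappa)$, which satisfies (1). Choose $F$ by Lemma 4 with $a=(1-\kappa)\epsilon$. If the algorithm makes fewer evaluations than stated, its output $x$ has $\|g(x)\|>\epsilon$.

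Let $\varphi$ be smooth, equal to 1 near $x$, and supported in a ball that contains no evaluated point other than $x$. Define

$$f(y)=F(y)+\varphi(y)\,(g(x)-\nabla F(x))^T(y-x).$$

This function is bounded below and has a Lipschitz gradient, and all the answers received are admissible for it. But $\|\nabla f(x)\|=\|g(x)\|>\epsilon$, a contradiction. □

## 5 Multi-Precision Algorithm

We now allow $k$ exact evaluations. Algorithm MR2 of [1] raises the precision of $f$ whenever the decrease of one step is hidden by the error. Algorithm 2 instead runs entirely in low precision, and spends its exact evaluations on one final bisection. It uses no exact gradient.

If $k<2$ or $\bar\nu<\sqrt\delta$, Algorithm 1 with $p=0$ already achieves the order (3) for $K\ge1$. We therefore assume $k\ge2$ and $\bar\nu\ge\sqrt\delta$.

---

**Algorithm 2** Multi-precision quadratic regularization with a final bisection

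**Step 0: Initialization:** Let $h$ be the largest integer in $[0,k-2]$ with $2^{-h}\bar\nu\ge\sqrt\delta$. Set $\nu'=2^{-h}\bar\nu$, $m=\lceil360\,\nu'/\delta\rceil$ and $W=\lceil40\,\nu'm\rceil$.

**Step 1: Low precision epoch:** Perform the next $2^hWm$ steps of (4). If $(1+\kappa)\|g_j\|\le1$ at some iterate, return it at once.

**Step 2: Check the decrease:** If $\nu\le K$ and $\hat f$ has decreased by more than $3\bar\nu$ over the epoch, go to Step 1.

**Step 3: High precision bisection:** Evaluate $f$ exactly at both ends of the last epoch. Then, $h$ times, evaluate $f$ exactly at the middle iterate and keep a half with the smaller decrease.

**Step 4: Selection:** Split the remaining $Wm$ steps into $W$ windows of length $m$. Return the first point of a confined one.

---

**Lemma 8.** *Let $K\ge1$. Under AS.1–AS.3, Algorithm 2 returns a 1-critical point. It uses at most $k$ exact function values and $O(KH_k/\delta)$ low precision evaluations.*

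*Proof.* Step 3 uses $h+2\le k$ exact values. Every epoch but the last has true decrease greater than $\bar\nu$, so there are at most $2K/\bar\nu$ epochs. A point returned at Step 1 is 1-critical by (1).

Otherwise the last epoch has true decrease at most $5\bar\nu$. This also holds when $\nu>K$, because every decrease is at most $K=\bar\nu$. The steps kept by the bisection therefore have decrease at most $5\nu'$.

Since $W/(8m)\ge5\nu'$, Lemma 3(b) shows that one of the $W$ windows is confined. The sequence $f(x_j)$ is nonincreasing, so each window has decrease at most $5\nu'\le\delta m/72$. The output is 1-critical by Lemma 3(a).

From $\nu'\ge\sqrt\delta$ we get $m\le361\nu'/\delta$ and $W\le41\nu'm$. The number of steps is at most

$$\frac{2K}{\bar\nu}\,2^hWm\le82\,Km^2 .$$

The choice of $h$ gives $\nu'\le\max\{2\sqrt\delta,\ 2^{2-k}\bar\nu\}$. Finally, the test in Step 1 bounds the number of steps by $144K/\delta^2$, as in Lemma 5. The smaller of the two bounds is $O(KH_k/\delta)$. □

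## 6 Proof of optimality of the multi-precision algorithm

Exact evaluations defeat the construction of Section 4 in two ways. An exact value reveals how many concealing zones lie to the left of a point. An exact gradient reveals the concealed direction, which can then be followed to a critical point. Lemma 9 deals with the first difficulty and Lemma 10 with the second.

The strategy in Lemma 9 resembles the classical one for Ehrenfeucht–Fraïssé games on linear orders.

**Lemma 9.** *Suppose that at most $k+1$ integers $c_1,c_2,\dots$ are presented one at a time. One can answer each $c_i$ at once with an integer $r_i$ so that, at the end, some $M\subset\mathbb Z$ with $|M|<2^{k+2}$ satisfies, for all $i$,*

$$\{c_i,c_i+1\}\subset M,\qquad|\{c\in M:c<c_i\}|=r_i .$$

*Proof.* Let $\mu_0=0$ and $\mu_l=2\mu_{l-1}+2$, so that $\mu_{k+1}=2^{k+2}-2$. Call the integers $c_i,c_i+1$ seen so far *declared*. Call a maximal interval of undeclared integers a *gap*.

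Each gap $I$ carries an integer quota, at most $|I|$. When $l$ rounds remain, we require that each quota equal $|I|$ or be at least $\mu_l$. Initially, the gap $\mathbb Z$ has quota $\mu_{k+1}$.

A round declares at most two new integers. They lie in one gap $I$ and split it into $I_-$ and $I_+$, which may be empty. Subtract their number from the quota of $I$. If that quota was $|I|$, give $I_\pm$ the quotas $|I_\pm|$. Otherwise at least $2\mu_{l-1}$ remains. In that case give $\min\{|I_\pm|,\mu_{l-1}\}$ to $I_\pm$, and distribute the rest without exceeding the sizes. The requirement is preserved.

Answer with the number of declared integers below $c_i$ plus the quotas of the gaps below $c_i$. Later rounds change neither this sum nor the overall total $\mu_{k+1}$. At the end, let $M$ consist of the declared integers and, from each gap, as many integers as its quota. □

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-\frac12,\frac12]$, $\chi=0$ outside $(-1,1)$, and $|\chi'|\le3$. Define

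$$\rho(y)=\begin{cases}2-y^2,&|y|\le1,\\ \max\{2-|y|,0\}^2,&|y|\ge1,\end{cases}\qquad U(y)=20\int_0^y|\rho'|,\qquad\psi(y)=2y\max\{1-y^2,0\}^2 .$$

These three functions have Lipschitz derivatives. One has $|U|\le40$ and $|\psi(y)|\le2\min\{|y|,1\}$, and $\psi'(y)\ge2-12|y|$ for $|y|\le1$. Moreover $\rho'^2\le4\rho$, with equality for $|y|\ge1$.

The *chain with $J$ links* is

$$\Lambda_J(t,y)=\sum_{i=1}^J\big[U(y_i)+h_i(t,y)\big],\qquad h_i=\chi(t)\,\chi(D_i)\,\psi(y_i),\qquad D_i=\sum_{l<i}\rho(y_l).$$

**Lemma 10.** *The chain satisfies $|\Lambda_J|\le42J$ and has the following properties.*

*(a) Each $\nabla h_i$ is Lipschitz with an absolute constant, and no point lies in the supports of three of the $h_i$.*

*(b) $|\partial_t\Lambda_J|\le\frac14\|\nabla_y\Lambda_J\|$.*

*(c) If $|t|\le\frac12$, $J\ge1$ and $y_J=0$, then $\|\nabla_y\Lambda_J\|\ge2$.*

*(d) For $J'>J$, one has $\Lambda_{J'}(t,y,0)=\Lambda_J(t,y)$ for all $(t,y)$. At $(t,y,0)$, the gradient in the new coordinates has norm at most $2\chi(t)$. It is zero if $J\ge1$ and $y_J=0$.*

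*Proof.* The bound on $|\Lambda_J|$ follows from those on $U$ and $\psi$.

(a) The gradient of $D_i$ is 2-Lipschitz, and $\|\nabla D_i\|^2\le4D_i\le4$ on the support of $\chi(D_i)$. Hence $h_i$ is a product of three functions whose values, gradients and gradient Lipschitz constants are bounded by absolute constants. On the support of $h_i$, one has $\rho(y_i)\ge1$ and $D_i\le1$. For three indices $i<i'<i''$, this would force $D_{i''}\ge2$, which is impossible.

(b) and (c). If all $|y_l|\ge1$, every $\nabla h_l$ vanishes, so (b) is trivial and (c) does not apply. Otherwise let $i$ be the first index with $|y_i|<1$. For $l<i$, one has $\psi(y_l)=\psi'(y_l)=0$. For $l>i$, one has $D_l>1$. Thus $\nabla h_l=0$ for all $l\ne i$, and

$$|\partial_t\Lambda_J|\le6|y_i|,\qquad\partial_{y_i}\Lambda_J\ge28|y_i|+2\chi(t)\chi(D_i),\qquad\partial_{y_l}\Lambda_J\ge14|\rho'(y_l)|\quad(l<i).$$

The first two inequalities give (b). If $D_i\le1/2$, the second gives (c). If $D_i>1/2$, the third gives $\|\nabla_y\Lambda_J\|\ge28\sqrt{D_i}>2$.

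(d) The identity follows from $U(0)=\psi(0)=0$. Since also $U'(0)=0$, the derivative in a new coordinate $y_i$ is $2\chi(t)\chi(D_i)$. Because $\rho(0)=2$, it vanishes for $i>J+1$, and also for $i=J+1$ when $y_J=0$. □

We attach a chain with $J_c\ge0$ links to each integer $c$, with finitely many links in total, and set

$$\Phi(t,w)=\sum_{c\in\mathbb Z}\Lambda_{J_c}(t-c,\ V_c^Tw).\tag{8}$$

The columns of all the matrices $V_c$ together form an orthonormal family. For a finite set $M\subset\mathbb Z$, let

$$S_M(t)=4\sum_{c\in M}\int_{-\infty}^{t-c}\chi^2,\qquad\text{so that}\quad0\le S_M\le8|M|,\quad0\le S_M'\le8 .$$

**Lemma 11.** *There is an absolute constant $\ell\ge1$ such that the gradient of $\Phi+\lambda S_M$ is $\ell$-Lipschitz for all $\lambda\in[0,1]$. Moreover, $(\partial_t\Phi)^2\le\|\nabla_w\Phi\|^2/8$.*

*Proof.* The terms $U$ act on orthonormal coordinates, and $S_M''$ is bounded by an absolute constant. By Lemma 10(a), every point has a neighborhood that meets the supports of at most six of the terms $h_i$ in (8). This proves the first claim. At most two chains contribute to $\partial_t\Phi$, so the second claim follows from Lemma 10(b). □

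**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\in[0,1)$ and $\omega\in[0,\infty]$, and let $k\ge0$ be an integer with $k+1\le cK$. For deterministic algorithms that may make $k$ exact evaluations of $(f,\nabla f)$, the optimal worst-case number of low precision evaluations satisfies*

$$c\,\frac K\delta H_k\le N_k^*\le C\,\frac K\delta H_k,$$

*with $H_k$ given by (3).*

*Proof.* The upper bound follows from Lemmas 5 and 8. If $\delta>1/2$, then $H_k/\delta<4$, and Lemma 4 with the exact oracle gives $N_k^*\ge\lfloor c_0K\rfloor-k$, which suffices.

Let $\delta\le1/2$. Normalize $\epsilon=1$ and $L=\ell$, so that $\bar\nu=\ell\min\{\omega,\Delta\}$. Set

$$\gamma=\frac{128\,\ell}{\sqrt{\delta H_k}}\ge128,\qquad a^2=6\delta^2\gamma^2,\qquad\lambda=\begin{cases}1/\gamma,&H_k>1,\\0,&H_k=1.\end{cases}$$

If $H_k>1$, then $\sqrt{\delta H_k}\le2^{-k}\bar\nu$. In both cases, every $M$ with $|M|<2^{k+2}$ therefore satisfies

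$$0\le\lambda S_M\le\tfrac14\min\{\omega,\Delta\}.\tag{9}$$

Let $T=\lfloor c_0K/(2a^2)\rfloor$. Consider a deterministic algorithm that makes at most $N$ low precision evaluations, with $N+k+1\le T$. We may assume that it never repeats one. We use variables $(t,w,z)$, with $n_w=N+3(k+1)$ and with $n_z$ given by Lemma 4 for the constants $(\ell,\Delta/2,a)$.

*The answers.* We maintain a function $\Phi$ of the form (8), initially with no links. A low precision evaluation is answered, using the current $\Phi$, by

$$\hat f=F(z)+\Phi(t,w),\qquad g=\big(\gamma,\ \nabla_w\Phi(t,w)/\delta,\ \nabla F(z)/\delta\big).\tag{10}$$

For an exact evaluation at $(t,w,z)$, let $i=\lfloor t\rfloor$ and do the following.

1. Present $i$ to the strategy of Lemma 9. Its answer determines $S_M(t)$ and $S_M'(t)$ for the final set $M$, because $M$ will contain $i$ and $i+1$ and will have a known number of elements below $i$.
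2. Append one link to each of the chains at $i$ and $i+1$. By a fixed rule, choose the two new orthonormal directions orthogonal to all previous directions and to the $w$-parts of all points evaluated so far, including the present one.
3. Return the value and the gradient of $F+\Phi+\lambda S_M$.

When the algorithm stops, treat its output as one more exact evaluation.

The algorithm and these rules together form a deterministic method that evaluates $F$ exactly at no more than $T$ points. By Lemma 4, we can fix $F$, with constants $(\ell,\Delta/2)$, so that $\|\nabla F\|>a$ at all of them. Let $\Phi^*$ and $M$ be the final objects, and define

$$f(t,w,z)=F(z)+\Phi^*(t,w)+\lambda S_M(t).$$

*The function satisfies AS.1.* Its gradient is $\ell$-Lipschitz by Lemma 11. There are at most $2(k+1)$ links, so by (9) the initial gap is at most $\Delta/2+168(k+1)+\Delta/4$. This is at most $\Delta$ when $k+1\le K/(672\,\ell)$.

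*The exact answers are correct.* At an exactly evaluated point, all links appended later have coordinate zero. The chains at $i$ and $i+1$ already ended with a zero coordinate when the answer was given. For every other chain, the cutoff in $t$ vanishes. By Lemma 10(d), later links change neither the value nor the gradient at this point.

*The low precision answers satisfy (1).* Fix such an evaluation, let $\Phi$ be the function used in (10), and write $Y=\nabla_w\Phi$ and $\xi=\partial_t\Phi$. By Lemma 10(d), at this point

$$\Phi^*=\Phi,\qquad\partial_t\Phi^*=\xi,\qquad\nabla_w\Phi^*=Y+r,\qquad r\perp Y.$$

Every integer that carries a link belongs to $M$, so the same lemma gives $\|r\|^2\le S_M'(t)$. The error on the value is $\lambda S_M\le\omega$ by (9). For the gradient,

$$Q(\nabla f,g)=\Big(\frac1\delta-1\Big)\big(\|\nabla F\|^2+\|Y\|^2\big)-\|r\|^2+2\gamma(\lambda S_M'+\xi)-(\lambda S_M'+\xi)^2-\delta\gamma^2 .$$

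We use $\|Y\|^2\ge8\xi^2$ from Lemma 11, together with

$$\frac1\delta-1\ge\frac1{2\delta},\qquad2\gamma|\xi|\le\delta\gamma^2+\frac{\xi^2}\delta,\qquad(\lambda S_M'+\xi)^2\le16\lambda^2S_M'+\frac{\xi^2}\delta .$$

The terms in $\xi^2$ have a nonnegative sum, and $a^2/(2\delta)=3\delta\gamma^2$. It follows that

$$Q(\nabla f,g)\ge\delta\gamma^2+(2\gamma\lambda-1-16\lambda^2)\,S_M' .$$

If $\lambda=1/\gamma$, the coefficient of $S_M'$ is positive. If $\lambda=0$, then $\delta\gamma^2\ge128^2>S_M'$. In both cases (1) holds by Lemma 1. We complete the oracle with exact answers at all other points.

*The algorithm fails.* With this function and this oracle, the algorithm performs exactly the run constructed above. At its output, one of $i$ and $i+1$ is within $1/2$ of $t$, and the last coordinate of that chain is zero. Lemma 10(c) gives $\|\nabla f\|\ge2>\epsilon$.

Hence $N_k^*\ge T-k$. Since $a^2$ is an absolute multiple of $\delta/H_k$ and $H_k/\delta\ge1$, this is at least $cKH_k/\delta$ when $k+1\le cK$ and $c$ is small enough. □

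The constants have not been optimized. The lower bounds use a large dimension and worst-case errors, so a particular rounding or compression scheme may behave better. The trade-off for randomized algorithms with $k>0$ exact evaluations is not determined here.
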